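# The Optimal Average Reward of Tetris

Claude

*Autonomous unpublished manuscript*

## Abstract

Two facts about Tetris have long stood side by side: good controllers clear millions of lines, and every controller eventually loses. Constant-shift reinforcement learning relies on the first when it takes 0.4 lines per piece, the bound given by counting cells, as prior knowledge of the optimal average reward. In this paper we determine how accurate that value is. We construct a policy for the standard board of width 10, with independent uniform pieces and no preview. When there is no ceiling, it returns to the empty board in a time with an exponential tail. The stack is therefore stable and the average reward is exactly 0.4. We also show that an adversary can end any game on a board of height $H$ within $O(H)$ pieces. It follows that the optimal expected score is $e^{\Theta(H)}$ and the optimal average reward is $0.4-e^{-\Theta(H)}$. All proofs can be checked by hand.

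## Introduction

Average reward reinforcement learning (RL) looks for a policy with the largest reward per step. Model-free methods usually have to estimate this quantity while they learn. CSV-LEARNING (Yang et al. 2016) replaces the estimate by a constant shifting value taken from prior knowledge. Its motivating example is Tetris: a piece brings 4 cells and a line removes 10, so a policy that plays forever earns 0.4 lines per piece.

Counting cells gives only an upper bound, and earlier work offers two kinds of evidence on whether it can be approached. The first is empirical. Learned controllers clear thousands of lines on a $10\times10$ board and tens of millions on a $10\times20$ board (Gabillon, Ghavamzadeh, and Scherrer 2013). The second is negative. On a finite board every policy loses with probability one (Burgiel 1997). Neither decides whether losses come only from rare runs of bad pieces, or whether unfinished rows must pile up at a small positive rate. In the latter case the optimal score would be linear in the height, and the value 0.4 would be wrong even without a ceiling.

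This paper settles the question. Without a ceiling, Tetris can be made positive recurrent: one policy empties the whole board again and again, with exponentially bounded waiting times. With a ceiling at height $H$, the optimal score grows exponentially in $H$, and the error of the prior value 0.4 is positive and exponentially small. We know of no earlier superpolynomial lower bound on the score.

Our policy keeps eight columns free of holes and sends the pieces that do not fit there into a well of width two. The eight columns are governed by a Markov chain with 16 states, and the well behaves like a stack of letters. The I piece is used both to level the board and to clean the well, and we show that there are enough I pieces for both tasks.

## Preliminaries and Related Work

We first fix the rules and then review what is known about them.

We use the Markov decision process that is customary in RL (Tsitsiklis and Van Roy 1996; Algorta and Şimşek 2019). The board has 10 columns and is initially empty. At each step one of the tetrominoes I, O, T, S, Z, L, J is drawn uniformly and independently. The player sees only this piece and chooses its rotation and horizontal position. The piece falls straight down until it is blocked. Complete rows are then deleted, the rows above move down rigidly, and the reward is the number of deleted rows.

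On the *unbounded board* play never ends. On the *board of height $H$*, the game ends when a piece comes to rest with a cell above row $H$. That piece earns nothing, and a new game starts from the empty board. Let $V_H$ be the largest expected score of one game. The optimal average reward is

$$\rho^*_H \stackrel{\text{def}}{=} \sup_\pi\ \liminf_{t\to\infty}\ \frac1t\,E^\pi[\text{rows deleted in the first } t \text{ steps}].$$

Brzustowski (1992) gave everlasting strategies for some restricted sets of pieces, and showed that an adversary who reacts to the board wins with S and Z. Burgiel (1997) showed that alternating S and Z is enough. We borrow from these works the division of the board into lanes of width two, and the observation that almost all pieces of a long S/Z sequence must stand upright within lanes.

Players know an everlasting strategy for a different game, in which pieces come in shuffled bags of seven and previews and a hold slot are available (Tetris Wiki n.d.). Like ours, it separates S, Z, T from L, J, O. It depends on the bounded gaps between equal pieces, which independent sampling does not provide.

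The offline problem is NP-hard (Demaine, Hohenberger, and Liben-Nowell 2003), even in very restricted forms (MIT Hardness Group 2026). Asif et al. (2020) showed that two-column Tetris is tractable, and our treatment of the well uses the same stack-like structure. Our stability argument follows the fluid-scale and state-dependent drift methods of queueing theory (Meyn and Tweedie 1994; Dai 1995). Table 1 compares the results.

**Table 1: Results on the Duration of Tetris**

| | Pieces | Result |
|---|---|---|
| Brzustowski (1992) | adaptive adversary | the player loses |
| Burgiel (1997) | independent | the player loses almost surely |
| Tetris Wiki (n.d.) | bags, with previews and hold | the player never loses |
| Gabillon et al. (2013) | independent | high scores in simulation |
| Theorem 1 | independent, no ceiling | the empty board is positive recurrent |
| Theorem 2 | adaptive adversary | loss within $200H+1$ pieces |
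| Theorem 3 | independent | $V_H=e^{\Theta(H)}$ and $\rho_H^*=0.4-e^{-\Theta(H)}$ |

## Our Methods

In this section we describe a placement rule with two parameters, compute its drifts, and assemble the policy. The board is unbounded throughout this section and the next.

### Four towers and a well

Divide the board into five *lanes*, formed by columns 1–2, 3–4, and so on. A nonempty row of a lane is either full ($\mathsf f$) or a *half row*, with only its left cell ($\mathsf l$) or only its right cell ($\mathsf r$) occupied. Read from bottom to top, the pieces that fit in a lane are

$$\mathrm O=\mathsf{ff},\qquad \mathrm S=\mathsf{rfl},\qquad \mathrm Z=\mathsf{lfr},\qquad \mathrm T=\mathsf{lfl}\text{ or }\mathsf{rfr},$$
$$\mathrm L=\mathsf{fll}\text{ or }\mathsf{rrf},\qquad \mathrm J=\mathsf{frr}\text{ or }\mathsf{llf},\qquad \mathrm I=\mathsf{llll}\text{ or }\mathsf{rrrr}.$$

A lane is a *tower* if no empty cell in it lies below an occupied one. Its *top* is the word formed by its half rows, and it is *flat* if this word is empty. Deleting rows changes neither the tower property nor the top. The following moves keep a tower a tower, and act on its top as shown:

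$$\mathrm S:\ \mathsf l\to\mathsf l,\qquad \mathrm Z:\ \mathsf r\to\mathsf r,\qquad \mathrm T:\ \mathsf l\leftrightarrow\mathsf r,\qquad \mathrm I:\ \mathsf l\leftrightarrow\mathsf{rrr},\ \ \mathsf r\leftrightarrow\mathsf{lll}, \tag{1}$$

$$\mathrm O:\ \text{flat}\to\text{flat},\qquad \mathrm L:\ \text{flat}\leftrightarrow\mathsf{ll},\qquad \mathrm J:\ \text{flat}\leftrightarrow\mathsf{rr},\qquad \mathrm I:\ \mathsf{ll}\leftrightarrow\mathsf{rr}. \tag{2}$$

**Definition 1** (Regular position). *A position is regular if the following hold.*

1. *Lanes 1 and 2, the odd towers, are towers with tops in $\{\mathsf l,\mathsf r,\mathsf{lll},\mathsf{rrr}\}$. A tower whose top has length three is blocked, and at most one is blocked.*
2. *Lanes 3 and 4, the even towers, are towers that are flat or have top $\mathsf{ll}$ or $\mathsf{rr}$. At most one has top $\mathsf{ll}$ and at most one has top $\mathsf{rr}$.*
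3. *In lane 5, the well, no empty row lies below a nonempty one.*
4. *For some $k$, the cell counts of the five lanes are congruent to $(k+3,k+1,k,k,k)$ modulo 4.*

The *well word* $u$ lists the half rows of the well from bottom to top, skipping its full rows. Deleting rows does not change $u$.

Algorithm 1 places one piece. Moves on towers are those of Eqs. 1 and 2, and a piece sent to the well stands upright inside it.

---

**Algorithm 1: PLACE**

**Input:** a regular position, a piece, and $q,\theta\ge0$ with $q+\theta\le1$

- **L:** Use the even tower with top $\mathsf{ll}$ if there is one, and otherwise a flat even tower. For **J**, replace $\mathsf{ll}$ by $\mathsf{rr}$.
- **O:** Use a flat even tower if there is one, and otherwise the well.
- **S:** Use an odd tower with top $\mathsf l$ if there is one, and otherwise the well. For **Z**, replace $\mathsf l$ by $\mathsf r$.
- **T:** Use an unblocked odd tower.
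- **I:** If an odd tower is blocked, unblock it. Otherwise block an odd tower with probability $q$, or offer the piece to the even towers with probability $\theta$. An offer is accepted if exactly one even tower is not flat, and that tower takes the piece. In all remaining cases, drop the piece in the lower column of the well.

**Ties:** If the odd tops are $\mathsf l$ and $\mathsf r$, a T or a blocking I goes to the tower whose top is the last letter of $u$. If two eligible towers have the same top, use the one with fewer cells. Break other ties to the left.

---

Every instruction can be carried out, and the resulting position is regular.

### Drift of the lanes

The *type* of an odd tower is its top if it is unblocked, and otherwise the top it will have once unblocked. We record four bits $\sigma=(b,g,i,j)$:

- $b=1$ if an odd tower is blocked;
- $g=1$ if the odd towers have different types;
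- $i=1$ if an even tower has top $\mathsf{ll}$;
- $j=1$ if an even tower has top $\mathsf{rr}$.

The pieces T, L and J flip $g$, $i$ and $j$, respectively. An offered I swaps $i$ and $j$, and a blocking or unblocking I flips $b$. Nothing else changes $\sigma$. Thus $\sigma$ is a Markov chain, irreducible when $q>0$. Put

$$p=\frac{q}{1+q},\qquad s=\frac{(1-p)\theta}{2}.$$

The bit $b$ is itself a Markov chain, with stationary probability $p$ of being 1. Given $b$, the piece and the random choice, the step permutes the values of $(g,i,j)$. Hence in the stationary law, $(g,i,j)$ is uniform and independent of $b$.

**Definition 2** (Rate). *A quantity $W$ has rate at most $v$ under some condition if there is a function $F$ of $\sigma$, with $|F|\le7$ and stationary mean at most $v$, such that*
$$7\,E[W_{t+1}-W_t\mid\text{past}]\le F(\sigma_t)$$
*whenever the condition holds at time $t$. It has rate $v$ if, in addition, $-W$ has rate at most $-v$.*

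Rates are thus measured per seven pieces. Let $N_1,\dots,N_5$ be the cell counts of the lanes. The *leads* of the towers over the well are

$$x=\frac{N_1+N_2}{8}-\frac{N_5}{4},\qquad y=\frac{N_3+N_4}{8}-\frac{N_5}{4}.$$

The *imbalances* are $d_1=|N_1'-N_2'|/4$ and $d_2=|N_3-N_4|/4$, where $N'_k=N_k-4$ for a blocked tower and $N'_k=N_k$ otherwise. Deleting a row changes none of these four quantities.

**Lemma 1.** *The leads $x$ and $y$ have rates*
$$v_x=-\frac12+\frac{9p}{4}+s,\qquad v_y=-\frac38+\frac{3p}{2}+\frac{3s}{2}. \tag{3}$$

*Proof.* We count where seven pieces go, on average, under the stationary law.

The odd towers take every T. They take one of S and Z, or both when $(b,g)=(0,1)$. They take $p+(1-p)q=2p$ of the I pieces. Their total is $1+1+\frac{1-p}{2}+2p=\frac52+\frac{3p}2$.

The even towers take every L and J. They take O unless $i=j=1$, and they take $s$ of the I pieces. Their total is $\frac{11}4+s$.

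The well takes the remaining $\frac74-\frac{3p}2-s$. A piece on a tower adds $\frac12$ to the corresponding lead, and a piece in the well subtracts 1 from both. This gives Eq. 3. □

**Lemma 2.** *For $k=1,2$, the imbalance $d_k$ has rate at most $-1/4$ when $d_k\ge2$.*

*Proof.* The signed difference defining $d_k$ moves by at most 2, so it cannot cross zero in one step. We add up the expected changes over the seven pieces.

For $d_1$, a blocking I counts as no piece and an unblocking I counts as two. If $(b,g)=(0,0)$, the lower tower takes T and one of S and Z, so the sum is $-2$. If $(b,g)=(0,1)$, the effects of S and Z cancel, so the sum is at most 1. If $b=1$, the unblocked tower takes two pieces and the blocked one takes the I, so the sum is 0. The stationary mean of these bounds is $-(1-p)/2\le-1/4$.

For $d_2$, if both towers are flat, the lower one takes L, J and O, so the sum is $-3$. If exactly one is flat, it takes two pieces and the other takes one or two, so the sum is at most 1. If neither is flat, L and J cancel. The stationary mean of these bounds is $-\frac34+\frac12$. □

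### Cleaning the well

Let $n$ be the length of $u$, and let $m$ be its number of maximal runs of equal letters.

**Definition 3** (Deep position and debt). *A regular position is deep if the number of full rows of every tower exceeds the height of the well by at least 4. It is vulnerable if $u$ is nonempty and its last letter is the top of every unblocked odd tower. Its debt is*
$$\Psi=\frac n4+\frac{3m}{2}+\beta,$$
*where $\beta=0$ if the position is not vulnerable, $\beta=1/3$ if it is vulnerable and $(b,g)=(1,1)$, and $\beta=1$ otherwise.*

**Lemma 3.** *When the position is deep and $\Psi\ge7$, the debt has rate at most*
$$v_\Psi=\frac{2p}{3}-\frac{1-2p-s}{2}. \tag{4}$$

*Proof.* Since $m\le n$, the condition $\Psi\ge7$ gives $n\ge4$. In a deep position the well has no full rows, and any that the next piece creates are deleted at once. So the well is exactly the word $u$. Write $\Phi=n/4+3m/2$, and suppose by symmetry that $u$ ends in $\mathsf l$. A piece sent to the well acts as follows.

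- O and S leave $u$ unchanged.
- Z appends $\mathsf{lr}$. This adds two letters and one run, so $\Phi$ rises by 2. We call this a *mismatch*.
- I falls in the right column. Write $u=u'\mathsf l^k$, where $u'$ is empty or ends in $\mathsf r$. If $k\ge4$, the result is $u'\mathsf l^{k-4}$. If $k<4$, then $u'$ is nonempty and the result is $u'\mathsf r^{4-k}$, which has one run fewer and at most two letters more. In both cases $\Phi$ falls by at least 1.

A mismatch is possible exactly when the position is vulnerable, and afterwards the position is not vulnerable. The pieces O, L and J never change $\Psi$. It remains to follow the effect of T and I on $\beta$.

A position with $(b,g)=(0,1)$ is not vulnerable. By the tie rule, it is still not vulnerable after a T or a blocking I. From $(0,0)$, a T leads to $(0,1)$. When $b=1$, a T flips both $g$ and vulnerability. Blocking and unblocking preserve vulnerability when $g=0$, and unblocking from $(1,1)$ leads to $(0,1)$. Finally, an I in the well can raise $\beta$ only when $(b,g)=(0,0)$, and then by at most 1.

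These facts give Table 2. There $w=w(\sigma)$ is the probability that an I is sent to the well, and $F$ bounds the sum of the three preceding columns.

**Table 2: Expected Change of the Debt, Given the Piece**

| $(b,g)$ | Vulnerable | S and Z, summed | T | I | $F$ |
|---|---|---|---|---|---|
| $(0,1)$ | no | $0$ | $0$ | $\le -w$ | $-w$ |
| $(0,0)$ | no | $0$ | $0$ | $\le0$ | $0$ |
| $(0,0)$ | yes | $1$ | $-1$ | $\le0$ | $0$ |
| $(1,0)$ | no | $0$ | $1/3$ | $0$ | $1/3$ |
| $(1,0)$ | yes | $1$ | $-1$ | $0$ | $1/3$ |
| $(1,1)$ | no | $0$ | $1$ | $0$ | $1$ |
| $(1,1)$ | yes | $5/3$ | $-1/3$ | $-1/3$ | $1$ |

The probability $w$ vanishes when $b=1$, does not depend on $g$, and has stationary mean $1-2p-s$. So $F$ has stationary mean $\frac p2\cdot\frac13+\frac p2-\frac12(1-2p-s)$, which is Eq. 4. □

Lemma 3 needs a deep position. The next bound does not, and it lets the policy recover after bad luck. Let $\chi=1$ if the previous piece was an S or Z that Algorithm 1 sent to the well, and $\chi=0$ otherwise.

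**Lemma 4.** *If $(q,\theta)=(1,0)$, then $n-2\chi/7$ has rate at most $9/7$ in every regular position.*

*Proof.* No I enters the well, and an O does not change $n$. Let $a=0$ if $(b,g)=(0,1)$ and $a=1$ otherwise. Exactly $a$ of the two pieces S and Z would be sent to the well, and such a piece raises $n$ by at most 2.

If $\chi=1$, then $a=1$ and this piece equals the previous one. It completes the highest half row and creates one new half row, so $n$ does not change. Hence $7E[\Delta n]\le2(a-\chi)$. Also $7E[\Delta\chi]=a-7\chi$. We may therefore take $F=12a/7$. Since $p=1/2$, the stationary mean of $a$ is $3/4$. □

### The complete policy

We use two settings of the parameters.

- **Recovery.** At $(q,\theta)=(1,0)$ we have $v_x=5/8$, $v_y=3/8$ and $v_\Psi=1/3$. By Lemma 4, $n/4$ grows at rate at most $9/28<1/3$, up to a bounded term. The leads therefore outgrow the unfinished rows of the well.
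- **Balance.** At $(q,\theta)=(1/4,1/8)$ we have $p=1/5$ and $s=1/20$. Hence $v_x=v_y=0$ and $v_\Psi=-17/120$. All five lanes are fed equally, and the debt falls.

Near the balance setting, $(q,\theta)\mapsto(p,s)$ is a homeomorphism, and the affine map in Eq. 3 has determinant $15/8$. So there is $\eta>0$ with the following property:

$$\text{every }(v_x,v_y)\in[-\eta,\eta]^2\text{ is attained by parameters with } q\ge\tfrac18\text{ and } v_\Psi\le-\tfrac18. \tag{5}$$

Put $d=\max(d_1,d_2)$, and define the *size* of a regular position as $\max(|x|,|y|,d,\Psi)$. A piece placed in the well inserts or deletes at most four letters of $u$, and each of these changes $m$ by at most 2. So one piece placed inside a lane changes each of $x,y,d_1,d_2,n,\Psi$ by at most 14.

Algorithm 2 is our policy. The constants $t_1,t_2,R_0$ and the *scripts*, which are finite sequences of pieces with prescribed placements, are fixed in the next section.

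---

**Algorithm 2: LANE-POLICY**

**Input:** the empty board

1. Until the first T arrives, place L, J and O as in Algorithm 1, and drop S, Z and I upright in the well. Lay the first T in columns 1–3, pointing up.
2. **Repeat** the following **until** the board is empty.
   - If the size exceeds $R_0$, play a *round* with $R=\lceil\text{size}\rceil$.
     - Place $7t_1R$ pieces with $(q,\theta)=(1,0)$.
     - Choose parameters as in Eq. 5 with $v_x=(R/4-x)/(t_2R)$ and $v_y=(R/4-y)/(t_2R)$. Place $7t_2R$ pieces with them.
   - Otherwise follow the script of the current position for as long as the pieces agree with it. Place the first piece that disagrees by Algorithm 1 with $(q,\theta)=(1,0)$.

---

After step 1 the first four columns have heights $1,2,1,0$, and no row has been deleted. The position is therefore regular.

**Theorem 1.** *There are constants $C,c>0$ such that the number $\tau$ of pieces played by* LANE-POLICY *satisfies*
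$$P(\tau>k)\le Ce^{-ck}\quad\text{for all }k\ge 0.$$
*If the policy is restarted whenever it ends, the height of the stack has an exponential tail, uniformly in time. The expected score after $t$ pieces is $0.4t-O(1)$, and the score divided by $t$ tends to $0.4$ almost surely.*

## Convergence Analysis

In this section we show that a round halves the size with high probability, and that every regular position has a script that empties the board. Theorem 1 then follows from a supermartingale argument.

**Lemma 5.** *A regular position is deep if $\min(x,y)-n/4\ge d+4$. For each $R$, only finitely many regular positions have size at most $R$.*

*Proof.* The well has height $(N_5+n)/2$. Every tower has at least $N_5+4\min(x,y)-2d-2$ cells and at most three half rows. So its number of full rows exceeds the height of the well by at least
$$2\left(\min(x,y)-n/4\right)-d-5/2.$$
Under the hypothesis this is at least 4.

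If the size is at most $R$, the cell counts of the lanes differ by $O(R+1)$, and each lane has $O(R+1)$ half rows. Hence all but $O(R+1)$ of the nonempty rows of the board are full in every lane. No complete row remains on the board, so the height is $O(R+1)$. □

**Lemma 6.** *Fix $A,\varepsilon>0$. There is $c>0$ such that the following holds for all large $R$. Run Algorithm 1 from any regular position, with fixed parameters and $q\ge1/8$. With probability at least $1-e^{-cR}$, for each bound "$W$ has rate at most $v$" of Lemmas 1–4,*
$$W_t\le W_{t'}+v\,\frac{t-t'}{7}+\varepsilon R \tag{6}$$
*for all $t'\le t\le AR$ such that the condition of that bound holds at times $t',\dots,t-1$.*

*Proof.* On such an interval, $W_t-W_{t'}$ is at most $\frac17\sum_{k=t'}^{t-1}F(\sigma_k)$ plus the increment of the martingale part of $W$. That martingale has bounded steps.

Let $P$ be the transition matrix of $\sigma$ and $\bar F\le v$ the stationary mean of $F$. The Poisson equation $F-\bar F=h-Ph$ has a solution $h$ that is bounded uniformly in the parameters, because the chains form a compact family of irreducible chains. So $\sum_{k=t'}^{t-1}(F(\sigma_k)-\bar F)$ is a bounded term plus the increment of a second martingale with bounded steps.

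A sum of $k$ martingale differences bounded by $K$ exceeds $z$ with probability at most $\exp(-z^2/(2kK^2))$ (Azuma 1967). Apply this with $z=\varepsilon R/3$ to both martingales on each of the $O(R^2)$ intervals, and take a union bound. □

The conditions $d_k\ge2$ and $\Psi\ge7$ are handled as follows. If one has failed at an earlier time, we apply Eq. 6 from the step after its last failure. At that step the quantity is at most 21, which is less than $\varepsilon R$ for large $R$.

**Lemma 7.** *There are integers $t_1,t_2$ and a constant $c_0>0$ such that, for all large integers $R$, a round started at size at most $R$ ends at size at most $R/2$ with probability at least $1-e^{-c_0R}$.*

*Proof.* Measure $x,y,d,n,\Psi$ in units of $R$, and time in units of $7R$ pieces. Set
$$B=1+14\cdot7\cdot72,\qquad t_1=24(B+2),\qquad \psi=B+t_1/3.$$
Choose an integer $t_2\ge\max\{8\psi,(2+7t_1)/\eta\}$. A piece changes $x$ and $y$ by at most $1/R$ in these units, so $|x|,|y|\le1+7t_1$ after the first stage. By Eq. 5, the parameters of the second stage always exist.

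Let $\varepsilon=1/100$, and assume that the event of Lemma 6 holds in both stages. We show that the final size is at most $1/2$.

*First stage.* By Lemmas 1, 2 and 4, for $4\le t\le t_1$,
$$\min(x,y)\ge-1+\tfrac38t-\varepsilon,\qquad d\le2\varepsilon,\qquad \tfrac n4\le1+\tfrac t3+\varepsilon.$$
For $t\ge72$ this gives $\min(x,y)-n/4\ge1-2\varepsilon$, so the position is deep by Lemma 5. At time 72 we have $\Psi\le B$, because the steps are bounded by 14. From then on Lemma 3 applies, and
$$\Psi\le B+\tfrac{t-72}{3}+\varepsilon\le B+\tfrac t3.$$
At time $t_1$ we therefore have
$$\Psi\le\psi,\qquad \min(x,y)\ge\psi+1-\varepsilon,\qquad d\le2\varepsilon.$$

*Second stage.* Restart the clock at 0, and put $z=1-t/t_2$. By Lemma 1, each of $x$ and $y$ stays within $\varepsilon$ of the straight line from its initial value to $1/4$. Together with Lemma 2 this gives, throughout the stage,
$$\min(x,y)\ge z\psi+\tfrac14-\varepsilon,\qquad d\le3\varepsilon. \tag{7}$$

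Suppose that the position has been deep at all earlier steps of the stage. Lemma 3 and $t_2\ge8\psi$ then give
$$\Psi\le\max(\psi-t/8,\ \varepsilon)+\varepsilon\le z\psi+2\varepsilon. \tag{8}$$
Since $n/4\le\Psi$, Eqs. 7 and 8 imply $\min(x,y)-n/4\ge\frac14-3\varepsilon\ge d+4/R$. So the current position is also deep. By induction, Eq. 8 holds throughout the stage.

At the end, $x$ and $y$ are within $\varepsilon$ of $1/4$, while $\Psi\le2\varepsilon$ and $d\le3\varepsilon$. □

**Lemma 8.** *Every regular position has a finite script that ends with the empty board, such that all earlier positions are regular and all pieces but the last are placed inside lanes.*

*Proof.* The script has four parts.

First, use I, L and J to unblock the odd towers and flatten the even ones. Use T to give lane 1 the top $\mathsf l$ and lane 2 the top $\mathsf r$.

Second, add S pieces to lane 1, Z pieces to lane 2, and O pieces to lanes 3 and 4. Add so many that the position stays deep while the next $n$ pieces are dropped in the well.

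Third, empty the well word. Its length is even, because $N_5\equiv N_3$ modulo 4 and $N_3$ is even. If $u$ ends in $\mathsf l$, drop an L as $\mathsf{rrf}$. This deletes an ending $\mathsf{ll}$, and turns an ending $\mathsf{rl}$ into $\mathsf{rr}$. If $u$ ends in $\mathsf r$, use J symmetrically. At most two pieces are needed to delete two letters, so $n$ pieces suffice. The well is now flat.

Fourth, add S, Z and O pieces to their lanes, including O pieces to the well, until the cell counts have the form $(k-1,k-3,k,k,k)$. This is possible by condition 4 of Definition 1, since deleting rows preserves differences between counts. The board has no holes and no complete row, so its column heights are
$$2,1,0,1,2,2,2,2,2,2.$$
A T pointing down in columns 2–4 deletes both rows. □

*Proof of Theorem 1.* Let $A=7(t_1+t_2)$, so that a round has $AR$ pieces. Let $U$ be the number of pieces played plus $4A$ times the size. If a round with $R\ge8$ ends at size at most $R/2$, then $U$ changes by at most
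$$AR+4A\left(R/2-(R-1)\right)\le-AR/2.$$
In every case $U$ rises by at most $A'R$, where $A'=A+56A^2$. Put $\lambda=c_0/(2A')$. By Lemma 7, over one round,
$$E[e^{\lambda\Delta U}\mid\text{past}]\le e^{-\lambda AR/2}+e^{-c_0R/2}.$$

Fix $R_0\ge8$ so large that, for $R\ge R_0$, Lemma 7 applies and the right side is at most 1. Then $e^{\lambda U}$ is a supermartingale along consecutive rounds. Let $\tau'$ be the number of pieces until the rounds bring the size from $\zeta$ to at most $R_0$. Fatou's lemma gives $E[e^{\lambda\tau'}]\le e^{4A\lambda\zeta}$. By Jensen's inequality,
$$E[e^{\lambda'\tau'}]\le e^{4A\lambda'\zeta}\qquad\text{for }0<\lambda'\le\lambda. \tag{9}$$

Call a script, together with the rounds that follow if it is interrupted, an *attempt*. By Lemmas 5 and 8, the scripts in use have length at most some $L$. An attempt therefore empties the board with conditional probability at least $\delta=7^{-L}$. An interrupted script leaves a regular position of size at most $R_0+14L$. By Eq. 9, the duration $D$ of an attempt satisfies $E[e^{\lambda D}\mid\text{past}]\le M$ for a constant $M$. For small $\lambda'>0$,
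$$E[e^{\lambda'D}\,\mathbf 1_{\text{failure}}\mid\text{past}]\le M^{\lambda'/\lambda}-\delta<1.$$
Summing a geometric series shows that the total duration of all attempts has a finite exponential moment.

Step 1 lasts a geometric number $k$ of pieces and ends at size at most $14k$. By Eq. 9, the time before the first attempt also has a finite exponential moment. Hence so does $\tau$, which proves the tail bound.

Now restart the policy whenever it ends. A piece raises the stack by at most 4. So if the height at time $t$ exceeds $h$, the current run began $k>h/4$ steps earlier and has not ended. This has probability at most
$$\sum_{k>h/4}P(\tau>k)=O(e^{-ch/4}),$$
uniformly in $t$. The score after $t$ pieces is $0.4t$ minus one tenth of the number of cells on the board. The statement about its expectation follows, and the Borel–Cantelli lemma gives the almost sure limit. □

## Results on the Finite Board

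In this section we show that exponential survival is the best possible, and then evaluate the prior value 0.4.

### A fast adversary

For an upper bound of the right order, we need the game to end after a number of bad pieces that is linear in $H$. We combine the lane argument of Brzustowski (1992) and Burgiel (1997) with a rule that starves the emptiest lane.

**Theorem 2.** *Start from any position on the board of height $H$. At each step select a lane with the fewest cells. Send Z if its highest nonempty row is $\mathsf l$, and send S otherwise. Then the game ends within $200H+1$ pieces, whatever the player does.*

*Proof.* Consider the moves before the game ends. Call a move *crossing* if the piece does not lie inside one lane.

For $k=1,\dots,5$, give each cell in column $2k-1$ the weight $k-3$, and each cell in column $2k$ the weight $3-k$. The total weight lies in $[-6H,6H]$ and is unchanged by deleting rows. The weights of two adjacent columns sum to 0 inside a lane and to 1 across a boundary. An upright S or Z puts $2,2$ cells in adjacent columns, and a horizontal one puts $1,2,1$. So a crossing move raises the total weight by at least 1, and other moves leave it unchanged. There are at most $12H$ crossing moves.

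Next, count the half rows in all five lanes. This count lies in $[0,5H]$, is unchanged by deleting rows, and falls by at most 4 in a crossing move. In any other move, the upper two rows of the piece occupy empty rows of the lane. If its bottom cell completes a half row, the count is unchanged and we call the move *clean*. Otherwise the count rises by 2. The number of moves that are not clean is therefore at most
$$12H+\frac{5H+48H}{2}\le39H.$$

A clean S needs a lane whose highest nonempty row is $\mathsf l$, and a clean Z needs $\mathsf r$. So no clean move uses the selected lane.

Define the *supply* of a lane as its initial cell count plus the number of cells placed in it. Deletions affect all lanes equally, so the selected lane has the least supply. The least supply is initially at most $2H$. It is unchanged by clean moves and rises by at most 4 otherwise, so it never exceeds $158H$. Hence at most $79H$ rows are deleted, and at most $(790H+10H)/4=200H$ pieces are placed. □

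### The optimal score and average reward

**Theorem 3.** *For every $H$ we have $\rho^*_H<0.4$. There are constants $c_1,c_2>0$ such that, for all large $H$,*
$$e^{c_1H}\le V_H\le e^{c_2H}\qquad\text{and}\qquad e^{-c_2H}\le0.4-\rho^*_H\le e^{-c_1H}.$$

*Proof.* Let $G_t$ be the number of games that end in the first $t$ steps. Each ending discards between 4 and $10H+4$ cells, including the last piece. Counting cells gives
$$0.4t-(H+1)G_t-H\ \le\ \text{score after }t\text{ steps}\ \le\ 0.4t-0.4\,G_t. \tag{10}$$

Put $K=200H+1$. At each step the piece prescribed in Theorem 2 arrives with probability $1/7$. So under any policy, each block of $K$ steps contains the end of a game with conditional probability at least $7^{-K}$. It follows that $V_H\le0.4\,K7^K$. By Eq. 10, it also follows that $\rho^*_H\le0.4-0.4\cdot7^{-K}/K$.

For the other direction, start LANE-POLICY whenever the board is empty. A run of at most $H/4$ pieces cannot place a cell above row $H$. By Theorem 1, each run independently ends the game with probability at most $\epsilon_H=Ce^{-cH/4}$. Each completed run deletes at least one row, so $V_H\ge1/\epsilon_H-1$. At most $t$ runs start in $t$ steps, so $E[G_t]\le\epsilon_Ht$. Eq. 10 then gives $\rho^*_H\ge0.4-(H+1)\epsilon_H$. □

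The convergence theorem of Yang et al. (2016) assumes that the shifting value is at most the optimal average reward. The value 0.4 violates this assumption on every finite board, but only by $e^{-\Theta(H)}$. For small $\epsilon$, the value $0.4-\epsilon$ satisfies it once $H$ is a large enough multiple of $\log(1/\epsilon)$, and a height of this order is necessary.

Our policy uses only straight drops. Theorem 1 and the lower bounds on the score and the average reward therefore remain true if the player is also allowed previews, a hold slot, slides or spins.

## Conclusion

We have shown that Tetris with the standard width and independent uniform pieces can be stabilized. A policy built from four towers and one well returns to the empty board with exponentially bounded waiting times, and attains the average reward 0.4 when there is no ceiling. With a ceiling at height $H$, the optimal score is $e^{\Theta(H)}$ and the optimal average reward is $0.4-e^{-\Theta(H)}$.

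The results are asymptotic in $H$. We have not optimized the constants, and they give no useful numerical bound at $H=20$. The exact exponential rate, the smallest width at which the game can be stabilized, and the question of whether every initial position can be emptied almost surely are left open.

## References

Algorta, S., and Şimşek, Ö. 2019. The game of Tetris in machine learning. arXiv:1905.01652.

Asif, S.; Coulombe, M.; Demaine, E. D.; Demaine, M. L.; Hesterberg, A.; Lynch, J.; and Singhal, M. 2020. Tetris is NP-hard even with $O(1)$ rows or columns. arXiv:2009.14336.

Azuma, K. 1967. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal* 19(3):357–367.

Brzustowski, J. 1992. Can you win at Tetris? Master's thesis, University of British Columbia.

Burgiel, H. 1997. How to lose at Tetris. *The Mathematical Gazette* 81(491):194–200.

Dai, J. G. 1995. On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models. *Annals of Applied Probability* 5(1):49–77.

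Demaine, E. D.; Hohenberger, S.; and Liben-Nowell, D. 2003. Tetris is hard, even to approximate. In *International Conference on Computing and Combinatorics (COCOON)*, 351–363.

Gabillon, V.; Ghavamzadeh, M.; and Scherrer, B. 2013. Approximate dynamic programming finally performs well in the game of Tetris. In *Advances in Neural Information Processing Systems (NIPS)*.

Meyn, S. P., and Tweedie, R. L. 1994. State-dependent criteria for convergence of Markov chains. *Annals of Applied Probability* 4(1):149–168.

MIT Hardness Group; Brunner, J.; Demaine, E. D.; Hendrickson, D.; and Li, J. 2026. Tetris is hard with just one piece type. arXiv:2603.09958.

Tetris Wiki. n.d. Playing forever. tetris.wiki/Playing_forever.

Tsitsiklis, J. N., and Van Roy, B. 1996. Feature-based methods for large scale dynamic programming. *Machine Learning* 22:59–94.

Yang, S.; Gao, Y.; An, B.; Wang, H.; and Chen, X. 2016. Efficient average reward reinforcement learning using constant shifting values. In *AAAI Conference on Artificial Intelligence*.
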